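# Order-Independent Conditioning in Finite-State First-Order Bayesian Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order Bayesian logic represents an infinite set of axioms by conditioning on more and more of them, provided that the posteriors converge. Axioms come in no preferred order, so it is natural to require convergence in every order. This paper determines the form of such limits for priors with finitely many finite-valued random variable symbols, no recursion, and no named entities. Suppose that conditioning such a prior on all ground instances of a set of first-order formulas converges in every order. Then the limit is a marginal of a *finite* generative theory with no findings, in which instances with the same set of arguments are sampled jointly. The set of formulas may be infinite, and its instances may have joint prior probability zero. When the prior has rational tables, the limit is also an image of Haar measure on a compact group of symmetries. For rational tables and finitely many quantifier-free formulas, it is decidable whether the limit exists and gives positive probability to every finite configuration that the axioms leave possible. Existence alone is undecidable. The main tool is a representation theorem for exchangeable random structures whose conditional entropies take finitely many values.

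**Keywords:** Bayesian network, conjugate family, exchangeability, Haar measure, Markov logic, multi-entity Bayesian network, null event

## 1 Introduction

Laskey (n.d.) proposed first-order Bayesian logic as a common foundation for probability and classical logic. In her language of multi-entity Bayesian networks (MEBN), a *generative* theory specifies a prior, and axioms are added as *findings* on which the prior is conditioned. She constructs a prior under which every satisfiable sentence has positive probability. Infinite axiom sets are admitted whenever a limiting distribution exists. Her paper does not determine when that happens or what the limits can be.

The question arises even for one axiom. Laskey's universal prior relies on satisfiability tests. Under the priors that modelers usually write, a constraint such as "no belt is in two machines" has probability zero. Her inference algorithm, situation-specific Bayesian network (SSBN) construction, treats the constraint by enumerating its ground instances. Any enumeration that eventually reaches every instance is allowed. If the answer depends on the enumeration, the theory has not determined it.

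This paper studies limits that do not depend on the enumeration. The priors are *plate theories*, a class that includes every non-recursive MEBN theory with finitely many finite-valued symbols and no named entities. There are three main results.

1. **Conjugacy.** An order-independent limit is always a marginal of another plate theory (Theorem 3). Infinitely many findings can therefore be replaced by finitely many hidden symbols and finite tables.
2. **Symmetry.** For rational tables, the limit is obtained by applying a uniformly random symmetry of the findings to a single world (Theorem 6).
3. **Computability.** For rational tables and finitely many quantifier-free formulas, an algorithm decides whether a non-dogmatic limit exists, and if so constructs the replacement theory (Theorem 7). No algorithm decides whether a limit exists at all (Theorem 8).

Section 2 defines plate theories, and Section 3 defines order-independent limits. Section 4 states the conjugacy theorem. Section 5 treats symmetry and decision problems. Section 6 discusses earlier work, and Section 7 concludes. The longer proofs and the algorithm are in the appendix.

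## 2 Plate Theories

The entities are the positive integers. A *vocabulary* consists of finitely many random variable symbols, each with a finite set of values and an arity between 0 and some bound $k\ge1$. A *world* $X$ assigns a value to every instance of every symbol.

For a finite set $S$ of entities, the *cell* $X_S$ lists the values of the instances whose set of arguments is exactly $S$. For example, $X_{\{a,b\}}$ contains $R(a,b)$ and $R(b,a)$. The cell takes values in a finite set $\Sigma_S$, which is a singleton when $|S|>k$.

A family $\mathcal D$ of finite sets is *closed* if it contains all subsets of its members. We write $X_{\mathcal D}=(X_S)_{S\in\mathcal D}$. The family of proper subsets of $S$ is $\partial S$. The cells of all subsets of a finite set $A$ form $X[A]$, and a value of $X[A]$ is a *configuration on* $A$. A random world is *exchangeable* if its law is unchanged by permutations of finitely many entities.

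***Definition 1:*** A *plate theory* is a law $P$ on worlds such that, for every finite $A$,

$$P(X[A]=x)=\prod_{S\subseteq A}\kappa_S(x_S\mid x_{\partial S}),\tag{1}$$

where the conditional probability tables $\kappa_S$ are unchanged by renaming entities. It is *rational* if its tables are rational. A *marginal* of it is obtained by omitting some symbols, which are called *hidden*. ■

A plate theory is exchangeable and is specified by $k+1$ finite tables. Summing out maximal sets shows that (1) holds on every finite closed family. In particular:

> **(I)** If $A,N_1,\dots,N_m$ are disjoint finite sets, then $X[A\cup N_1],\dots,X[A\cup N_m]$ are independent given $X[A]$.

Definition 1 allows the instances in one cell to be sampled jointly. This slight extension of MEBN syntax covers, for example, independent fair choices between $R(a,b)$ and $R(b,a)$. The definition makes no mention of quantifiers or influence counts, but it covers both.

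***Proposition 1:*** (a) Under a plate theory, an event invariant under the finite permutations that fix a finite set $A$ pointwise is almost surely determined by $X[A]$.

(b) Suppose a generative MEBN theory has finitely many finite-valued symbols and names no entity. Suppose also that no symbol depends on itself, directly or indirectly, through parents or context terms. Then its distribution is a plate theory. ■

## 3 Axiom Schemes and Limiting Distributions

An *axiom scheme* $\Phi$ is a finite or infinite set of first-order formulas built from equality and value assignments $R(u_1,\dots,u_j)=v$. The formulas name no entities. The *findings* of $\Phi$ are obtained by substituting distinct entities for the free variables. Substitutions with repetitions can be listed as separate formulas.

By Proposition 1(a), each finding almost surely equals an event determined by the configuration on its arguments. We replace it by that event, so all formulas may be taken to be quantifier-free. We always assume that $\Phi$ is *consistent* with $P$, meaning that every finite set $F$ of findings has positive probability. We abbreviate $P(X[A]=x\mid F)$ to $P(x\mid F)$.

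***Definition 2:*** The pair $(P,\Phi)$ has an *order-independent limit* if $P(x\mid\phi_1,\dots,\phi_n)$ converges for every configuration $x$ and every enumeration $\phi_1,\phi_2,\dots$ of the findings. ■

***Lemma 2:*** In this case all enumerations give the same law $\mu$, and $\mu$ is exchangeable. For every $x$ and $\varepsilon>0$ there is a finite $F_0$ such that $|P(x\mid F)-\mu(x)|<\varepsilon$ for all finite $F\supseteq F_0$. ■

***Definition 3:*** The limit $\mu$ is *non-dogmatic* if $\mu(x)>0$ whenever $P(x\mid F)>0$ for all finite $F$. ■

In the following examples, all instances are independent and uniform under the prior.

*No limit.* Consider $\neg(\mathit{In}(b,m)\wedge \mathit{In}(b,m'))$, which says that a belt is not in two machines. Start from any finite $F$. Adding the findings that pair $\mathit{In}(b,m)$ with $n$ new machines multiplies its odds by $2^{-n}$. Alternatively, do this to each $\mathit{In}(b,m')$ that $F$ pairs with $\mathit{In}(b,m)$. These rivals become almost certainly false, and the probability of $\mathit{In}(b,m)$ approaches $1/2$. Thus SSBN construction need not converge when a universal finding has prior probability zero.

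*A dogmatic limit.* Each instance of $R(a,b)\Rightarrow Q(a)$ doubles the odds on $Q(a)$. In every order, the limit makes $Q$ true everywhere and leaves $R$ uniform.

*A non-dogmatic limit.* Let $T(a,b)$ take values in a finite group, and think of it as translating between the codes used by databases $a$ and $b$. Require $T(a,b)T(b,c)=T(a,c)$. Theorem 6 will show that the limit exists. For $a\ne b$ it has $T(a,b)=h(a)^{-1}h(b)$, with independent uniform hidden variables $h(a)$.

Soft constraints are also covered. Given a quantifier-free formula $\phi$ with real weight $w$, add a Boolean symbol whose probability of being true is a constant times $e^{w\mathbf 1[\phi]}$. Conditioning on its instances inserts the ground factors of a Markov logic network one at a time.

## 4 The Conjugacy Theorem

***Theorem 3:*** Let $P$ be a plate theory of arity at most $k$, with arbitrary real tables, and let $\Phi$ be an axiom scheme consistent with $P$. If $(P,\Phi)$ has an order-independent limit $\mu$, then $\mu$ is a marginal of a plate theory whose hidden symbols have arity less than $k$. ■

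There is no bound on the number of variables in the formulas, and $\Phi$ need not be recursively enumerable. Every plate theory is its own posterior given the empty scheme. So, once hidden symbols are allowed, order-independent limits and plate theories represent exactly the same distributions.

The hidden symbols have a simple description. Set aside a finite set $B$ of reference entities. For each symbol and each way of filling some of its argument places with members of $B$, introduce a new symbol. This turns $X$ into a world $X^B$ on the remaining entities. Its cells, which we call *blocks*, are

$$X^B_S=(X_{S\cup B'})_{B'\subseteq B}.$$

In the database example one reference entity $b$ suffices, with $h(a)=T(b,a)$.

Call $(\mathcal D,C)$ *admissible* if $\mathcal D$ is a finite closed family, $C\notin\mathcal D$, and $\partial C\subseteq\mathcal D$. Let $H$ denote Shannon entropy.

***Theorem 4:*** Let $X$ be an exchangeable world. Suppose that $H(X_C\mid X_{\mathcal D})$ takes only finitely many values as $(\mathcal D,C)$ ranges over the admissible pairs. Then the law of $X^B$ is a plate theory for every sufficiently large finite $B$. ■

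The proof of Theorem 3 shows that order independence forces this finiteness of entropies. One consequence concerns every quantifier-free axiomatization of an ordering, whatever auxiliary symbols it uses.

***Corollary 5:*** Let $\Phi$ be a quantifier-free scheme consistent with a plate theory $P$. Suppose that $R$ is a strict linear order in every world satisfying all findings. Then the posteriors diverge along some enumeration.

***Proof:*** Otherwise Theorem 3 gives a plate theory in which $R$ is almost surely a linear order. With positive probability, three given entities have identical one-entity cells. Condition on these cells and on the cell of the empty set. The three pair cells are then independent, and by symmetry each pair is ordered either way with probability $1/2$. A cycle therefore has positive probability, a contradiction. ■

Convergence along one increasing sequence of sets of findings would not suffice for Theorem 3. Conditioning a fair random relation on all the order axioms among the first $n$ entities gives a uniform linear order for every $n$.

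## 5 Symmetry and Inference

### 5.1 Gauge Transformations

Call a plate theory *uniform* if its cells are independent and each is uniform on some nonempty set of values. For such a theory we take $\Sigma_S$ to be that set.

Every rational theory reduces to a uniform one. Let $q$ be a common denominator of its tables. For $|S|\le k$, let $U_S$ consist of a uniform ordering of $S$ and an independent uniform number in $\{1,\dots,q\}$, independently over $S$. Use the ordering to identify $S$ with $\{1,\dots,|S|\}$. Then use the number to select $X_S$ from the row $\kappa_S(\cdot\mid X_{\partial S})$.

The findings become quantifier-free findings about $U$. Given $X$, the law of $U[A]$ depends only on $X[A]$. So if $u$ produces $x$, then $P(u\mid F)=P(u\mid x)P(x\mid F)$, with $P(u\mid x)>0$. An order-independent limit thus exists for $U$ exactly when it exists for $X$, and the same holds for a non-dogmatic limit.

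***Definition 4:*** For a uniform theory, a *gauge transformation* is a map $g$ on worlds satisfying two conditions:

- 4a. It has the form $(gx)_S=g_S(x_{\partial S})(x_S)$, where each $g_S(x_{\partial S})$ is a permutation of $\Sigma_S$.
- 4b. For every world $x$, the worlds $x$ and $gx$ satisfy exactly the same findings. ■

A gauge transformation permutes the values of $X_{\mathcal D}$ for each finite closed $\mathcal D$. These transformations form a closed subgroup of an inverse limit of finite groups, and hence a compact group $G$. Let $M$ be the set of worlds satisfying all findings.

***Theorem 6:*** Let $P$ be uniform and let $\Phi$ be consistent with $P$.

(a) Two configurations on $A$ give the same conditional probability to every finite set of findings if and only if some $g\in G$ maps one to the other.

(b) If an order-independent limit exists, it is the law of $gx$, where $g$ has Haar distribution on $G$ and $x$ is any world in the support of the limit.

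(c) The following are equivalent:

- (i) A non-dogmatic order-independent limit exists.
- (ii) $G$ acts transitively on $M$.
- (iii) For each finite $A$ there is a finite $F_0$ such that all finite $F\supseteq F_0$ give the same posterior on $A$. ■

In the database example, the maps $T(a,b)\mapsto h(a)^{-1}T(a,b)h(b)$ are gauge transformations. Together with permutations of the unconstrained values $T(a,a)$, they act transitively on $M$. This gives the limit stated in Section 3.

### 5.2 Deciding Convergence

***Theorem 7:*** There is an algorithm that takes a rational plate theory and a finite quantifier-free scheme consistent with it, and decides whether they have a non-dogmatic order-independent limit. If they do, it outputs a rational plate theory having the limit as a marginal. ■

***Theorem 8:*** For the same inputs, existence of an order-independent limit is undecidable. This holds even when all symbols have arity at most two and all formulas are atomic. ■

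## 6 Limits in Probabilistic Logics

Dependence of conditional probabilities on a limiting process is the theme of the Borel–Kolmogorov paradox. Jaynes (2003) insists that the process be specified, and separately advocates assigning probabilities by transformation groups. Theorem 6 connects the two ideas: for rational plate theories, the enumeration can be left unspecified only when a group determines the answer.

Singla and Domingos (2007) construct Gibbs measures for infinite Markov logic networks in which each atom has finitely many neighbors. They allow function symbols, which are excluded here. All three examples of Section 3 violate their locality condition.

Most other work grounds all formulas over $n$ entities and lets $n$ grow. Grove, Halpern and Koller (1996) prove undecidability results for conditional probabilities in that setting. Koponen (2025) and Tousinejad and Koponen (2026) study it for Markov logic. Jaeger and Schulte (2018) give syntactic conditions for probabilities to be independent of $n$. Malhotra and Serafini (2022) characterize two-variable Markov logic networks with that property as block models. Weitkämper (2022) studies a class closely related to plate theories. Order independence is a different hypothesis, and Theorem 3 allows hard constraints and any number of variables. Proposition 1 is a standard zero-one argument (cf. Jaeger, 1998).

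Several ideas in the proofs have earlier sources. Theorem 6(a) is an analogue of a theorem of Lovász (2006), by which homomorphism counts determine tuples in a twin-free weighted graph up to automorphism. It is also related to the equivalence theorem for representations of exchangeable arrays (Hoover, 1979; Kallenberg, 2005). Dyer and Richerby (2013) use an automorphism criterion to decide a balance property of counting constraint problems.

Conditional independence over an *infinite* reference set is a known step in the theory of exchangeable arrays, as is the device of moving outside entities into that set (cf. Austin, 2008). Theorem 4 obtains exact independence over a *finite* set. It was suggested by Nagpal's (2015) shift theorem for finitely generated FI-modules. The connection between groups and uniform marginals used in Section A.5 is familiar in information theory (Chan and Yeung, 2002).

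## 7 Summary and Discussion

For plate theories with hidden symbols, order-independent conditioning on an axiom scheme adds no expressive power. Either some enumeration of the findings diverges, or the findings can be replaced by a finite generative theory. For rational tables and finite quantifier-free schemes, the non-dogmatic case can be recognized and the replacement computed.

The results do not cover recursive theories, entity-valued functions, or continuous priors on the tables. In particular, they do not cover Laskey's universal prior. They also concern a scheme as written, since logically equivalent schemes can have different ground instances. No complexity bound is claimed for the algorithm of Theorem 7.

## Appendix A: Proofs and Algorithms

### A.1. Preliminary Results

***Proof of Proposition 1:*** (a) Let $E$ be the event, and condition on a configuration $x$ on $A$ of positive probability. Approximate $E$ within $\varepsilon$ by an event determined by $X[A\cup N]$, with $N$ finite and disjoint from $A$. Moving $N$ to a disjoint set gives a second approximation within $\varepsilon$. The two are independent by (I). Letting $\varepsilon\to0$ gives $P(E\mid x)=P(E\mid x)^2$.

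(b) Add the symbols one at a time, each after those on which it depends. Assume that the earlier symbols form a plate theory. Given their values, the instances of the next symbol are independent.

In MEBN, the local distribution of an instance is a limit, over finite partial worlds, of functions of influence counts. It is therefore invariant under finite permutations fixing the argument set $S$ of the instance. By (a), it is almost surely a function of the configuration on $S$. By exchangeability, these functions can be chosen to respect renaming. Multiplying $\kappa_S$ by them preserves (1). ■

***Proof of Lemma 2:*** Suppose that for some $x$ and $\varepsilon>0$, every finite $F$ has a finite extension $F'$ with $|P(x\mid F')-P(x\mid F)|\ge\varepsilon$. Alternately add the first unused finding and pass to such an extension. This produces a divergent enumeration.

Hence $P(x\mid F)$ is a Cauchy net over the finite sets $F$. Its limit is the limit along every enumeration. The limits are consistent distributions on finite configurations, so they define a law $\mu$. Renaming preserves $P$ and permutes the findings, so $\mu$ is exchangeable. ■

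### A.2. Proof of Theorem 4

Take disjoint finite sets $S,B,U$ with $S\ne\varnothing$, and a linear order on $B$. Order the subsets of $B$ by size and then lexicographically, and call this order $\prec$. For $B'\subseteq B$, put $C=S\cup B'$ and

$$\mathcal D=\{T\subseteq S\cup B\cup U:\ T\not\supseteq S\}\ \cup\ \{S\cup B'':\ B''\subseteq B,\ B''\prec B'\}.$$

The pair $(\mathcal D,C)$ is admissible. Fix $s=|S|$ and $j=|B'|$. We may assume $s+j\le k$, since otherwise $X_C$ is constant.

The members of $B'$ cut $B\setminus B'$ into $j+1$ intervals, whose sizes form a vector $\mathbf n=(n_0,\dots,n_j)$. By exchangeability, $H(X_C\mid X_{\mathcal D})$ is a function $h(\mathbf n,u)$ of $\mathbf n$ and $u=|U|$.

Adding an entity to $B\setminus B'$ or to $U$ enlarges $\mathcal D$. So does moving all of $U$ into the $i$th interval of $B$. Thus $h$ is nonincreasing in each coordinate, and

$$h(\mathbf n+u\mathbf e_i,0)\le h(\mathbf n,u)\le h(\mathbf n,0).\tag{2}$$

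We claim that there is an $N$ such that

$$h(\mathbf n+\mathbf e_i,0)=h(\mathbf n,0)\quad\text{whenever } n_i\ge N.\tag{3}$$

Otherwise, for some fixed $i$, there are vectors $\mathbf n^{(m)}$ with $n^{(m)}_i\to\infty$ and $h(\mathbf n^{(m)}+\mathbf e_i,0)<h(\mathbf n^{(m)},0)$. Pass to a subsequence on which every coordinate is nondecreasing and coordinate $i$ is strictly increasing. Then $\mathbf n^{(m+1)}\ge\mathbf n^{(m)}+\mathbf e_i$, so $h(\mathbf n^{(m)},0)$ decreases strictly forever. This contradicts the hypothesis and proves (3). One $N$ works for all of the finitely many pairs $(s,j)$.

Now let $|B|\ge k(N+1)$. For every $B'$ under consideration, some $n_i$ is at least $N$. Then (2) and (3) give $h(\mathbf n,u)=h(\mathbf n,0)$. Summing over $B'$ with the chain rule gives

$$H\big(X^B_S\mid X^B_T:\ T\subseteq S\cup U,\ T\not\supseteq S\big)=H\big(X^B_S\mid X^B_{\partial S}\big).$$

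So, given $X^B_{\partial S}$, the block $X^B_S$ is independent of all the other conditioning blocks on the left.

Finally, list the subsets $S$ of a finite set $A$, disjoint from $B$, in order of size. No set earlier than $S$ contains $S$. Taking $U=A\setminus S$ therefore gives the factorization (1) for $X^B$. The tables respect renaming by exchangeability, if rows of probability zero are taken to be uniform. ■

### A.3. Proof of the Conjugacy Theorem

For a configuration $x$ on $A$ with $P(x)>0$, write $w_F(x)=P(F\mid x)$. Write $x\sim y$ if $w_F(x)=w_F(y)$ for every finite set $F$ of findings.

***Lemma 9:*** If $\mu$ is an order-independent limit, its support $O_A$ on $A$ is a single $\sim$-class. On $A$, the law $\mu$ is $P$ conditioned on $O_A$.

***Proof:*** Let $x,y\in O_A$. Then $w_F(x)$ and $w_F(y)$ are positive for every $F$. Suppose $w_E(x)<w_E(y)$ for some finite set $E$ of findings.

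Given any $F$, form $F_m$ by adding $m$ renamed copies of $E$. Each copy keeps the entities of $A$ and replaces all other entities with new ones. By (I),

$$\frac{P(x\mid F_m)}{P(y\mid F_m)}=\frac{P(x)w_F(x)}{P(y)w_F(y)}\left(\frac{w_E(x)}{w_E(y)}\right)^m\longrightarrow0.$$

So every $F$ has extensions that make $x$ arbitrarily improbable. Since $\mu(x)>0$, this contradicts Lemma 2. Hence $x\sim y$.

Conversely, if $x\in O_A$ and $y\sim x$, then $P(y\mid F)/P(x\mid F)=P(y)/P(x)$ for every $F$. The same ratio holds under $\mu$. ■

***Lemma 10:*** Let $X$ and $W$ be jointly exchangeable worlds, and let the law of $X$ be a plate theory. Then $X_S$ is independent of $W_{\partial S}$ given $X_{\partial S}$.

***Proof:*** Let $j=|S|\ge1$; the case $j=0$ is vacuous. On $n$ entities, let $X_{=j}$, $X_{<j}$ and $W_{<j}$ collect the cells of the indicated sizes. By (1),

$$H(X_{=j}\mid X_{<j})=\binom nj H(X_S\mid X_{\partial S}).$$

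By subadditivity and exchangeability,

$$H(X_{=j}\mid X_{<j},W_{<j})\le\binom nj H(X_S\mid X_{\partial S},W_{\partial S}).$$

The two left sides differ by at most $H(W_{<j})=O(n^{j-1})$. Divide by $\binom nj$ and let $n\to\infty$. The conditional mutual information of $X_S$ and $W_{\partial S}$ given $X_{\partial S}$ is zero. ■

We use the Aldous–Hoover theorem (Aldous, 1981; Hoover, 1979; Kallenberg, 2005, Theorem 7.22) in the following form. Every exchangeable world can be realized using independent uniform variables $\xi_T\in[0,1]$, indexed by finite sets, and measurable functions $f_j$. For distinct $a_1,\dots,a_j$, the cell of $\{a_1,\dots,a_j\}$, read in that order, equals $f_j\big((\xi_{\{a_i:i\in I\}})_{I\subseteq\{1,\dots,j\}}\big)$.

***Lemma 11:*** There are worlds $X,Y$, each with law $P$, and independent uniform variables $\xi_T$, with the following properties.

(a) Almost surely, $X$ and $Y$ satisfy the same findings.

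(b) If $x\sim y$ on $A$, then $\Pr(X[A]=x,\,Y[A]=y)>0$.

(c) The pair $(X_S,Y_S)$ is a function of $(\xi_T)_{T\subseteq S}$. For every finite closed $\mathcal D$, the law of $X$ given $\xi_{\mathcal D}$ is $P(\cdot\mid X_{\mathcal D})$, and likewise for $Y$.

***Proof:*** Let $\mathcal Z$ be the $\sigma$-field generated by the findings. Define the joint law by

$$\Pr(X\in E,\,Y\in E')=\mathbb E\big[P(E\mid\mathcal Z)\,P(E'\mid\mathcal Z)\big].$$

This gives (a). The pair is exchangeable because renaming preserves $P$ and $\mathcal Z$.

If $x\sim y$, then $P(\cdot\mid x)$ and $P(\cdot\mid y)$ agree on finite intersections of findings, and hence on $\mathcal Z$. Their common density on $\mathcal Z$ is

$$f=P(x\mid\mathcal Z)/P(x)=P(y\mid\mathcal Z)/P(y).$$

The probability in (b) is therefore $P(x)P(y)\,\mathbb E f^2>0$.

Apply the Aldous–Hoover theorem to $(X,Y)$. Let $W$ record the first $r$ binary digits of each $\xi_T$ with $|T|\le k$. Apply Lemma 10 and let $r\to\infty$. Martingale convergence gives

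$$\Pr(X_S=s\mid\xi_{\partial S})=\kappa_S(s\mid X_{\partial S}).$$

Since $X_S$ is a function of $\xi_{\partial S}$ and $\xi_S$, this remains true if we also condition on other $\xi_T$ with $T\ne S$. Adding sets to $\mathcal D$ one at a time, in order of size, gives (c) for $X$. The argument for $Y$ is the same. ■

***Proof of Theorem 3:*** Use the coupling of Lemma 11. Conditioning its part (a) on $(\xi_T)_{T\subseteq A}$ gives $w_F(X[A])=w_F(Y[A])$ for every $F$. Thus $X[A]\sim Y[A]$ almost surely. By Lemma 9, the events $X[A]\in O_A$ and $Y[A]\in O_A$ almost surely coincide.

Let $\mathcal D$ be a closed family of subsets of $A$, and put

$$m(u)=P(X[A]\in O_A\mid X_{\mathcal D}=u).$$

Conditioning the two coinciding events on $\xi_{\mathcal D}$ gives $m(X_{\mathcal D})=m(Y_{\mathcal D})$ almost surely. By Lemma 11(b), every pair in $O_A\times O_A$ has positive probability. So $m$ has a constant value $m_{\mathcal D}>0$ on the restrictions of members of $O_A$. For each such restriction $u$, Lemma 9 gives

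$$\mu(u)=P(u)\,m_{\mathcal D}/P(O_A).\tag{4}$$

Now let $(\mathcal D,C)$ be admissible, and choose $A$ to contain all the entities involved. Apply (4) to $\mathcal D$ and to $\mathcal D\cup\{C\}$. Whenever $\mu(u,s)>0$,

$$\mu(X_C=s\mid X_{\mathcal D}=u)=\kappa_C(s\mid u_{\partial C})/c,\qquad c=m_{\mathcal D}/m_{\mathcal D\cup\{C\}}.$$

Summing over these $s$ shows that $c$ is the sum of some entries in one row of $\kappa_C$. There are only finitely many such sums. Moreover,

$$H_\mu(X_C\mid X_{\mathcal D})=\mathbb E_\mu\big[-\log\kappa_C(X_C\mid X_{\partial C})\big]+\log c.$$

The first term depends only on $|C|$ and vanishes for $|C|>k$. Hence these entropies take finitely many values.

By Theorem 4, the law of $X^B$ under $\mu$ is a plate theory for some finite $B$. Its new symbols have arity less than $k$. Omitting them leaves the restriction of $\mu$ to the entities outside $B$. After renumbering, this is $\mu$ by exchangeability. ■

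### A.4. Proof of Theorem 6

(a) A gauge transformation preserves the uniform law and every finding. So $y=gx$ implies $x\sim y$.

For the converse, take the coupling of Lemma 11. We construct a random map $g$ of the form 4a such that, for each configuration $u$ on any finite $A$,

$$gu\ \text{ has the law of }\ Y[A]\ \text{ given }\ X[A]=u.\tag{5}$$

Alongside $g$ we construct a random number $\eta_S(u)\in[0,1]$ for every configuration $u$ on $S$. We proceed by induction on $|S|$, using fresh randomness at each step.

Fix a value $v$ of the cells in $\partial S$, and let $z=(\eta_T(v[T]))_{T\in\partial S}$. Let $E_{s,t}\subseteq[0,1]$ be the set of values of $\xi_S$ that give $(X_S,Y_S)=(s,t)$ when $\xi_{\partial S}=z$. By Lemma 11(c) and uniformity, the matrix

$$D(s,t)=|\Sigma_S|\cdot\operatorname{Leb}(E_{s,t})$$

is doubly stochastic for almost every $z$. This suffices because, inductively, $z$ has the density given below.

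By Birkhoff's (1946) theorem, $D$ is a convex combination of permutation matrices. Choose such a combination measurably, and use it to draw a permutation $\pi=g_S(v)$ with $\Pr(\pi(s)=t\mid z)=D(s,t)$. For each $s$, draw $\eta_S(v,s)$ uniformly from $E_{s,\pi(s)}$.

For fixed $s$, the conditional density of $\eta_S(v,s)$ given the earlier steps is $|\Sigma_S|$ on $\bigcup_tE_{s,t}$ and zero elsewhere. So for a fixed value $u$ on a finite closed family $\mathcal D$, the vector $(\eta_T(u[T]))_{T\in\mathcal D}$ has density

$$\mathbf 1[X_{\mathcal D}=u]\prod_{T\in\mathcal D}|\Sigma_T|.$$

This is the density of $\xi_{\mathcal D}$ given $X_{\mathcal D}=u$. By construction the vector produces $Y_{\mathcal D}=gu$, which proves (5).

There are countably many configurations, so (5) and Lemma 11(a) give $g\in G$ almost surely. If $x\sim y$, then (5) and Lemma 11(b) give $gx=y$ with positive probability.

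(b) By Lemma 9 and part (a), the limit on each $A$ is uniform on the orbit of $x[A]$. So is the law of $(gx)[A]$ under Haar measure.

(c) Let $M_A$ be the set of restrictions to $A$ of worlds in $M$. By compactness, $x\in M_A$ exactly when $P(x\mid F)>0$ for every finite $F$.

If (i) holds, each $M_A$ equals $O_A$ and is therefore one orbit. Compactness of $G$ gives (ii).

If (ii) holds, choose $F_0$ to exclude every configuration on $A$ outside $M_A$. For $F\supseteq F_0$, the function $w_F$ is constant on $M_A$ and zero elsewhere. This gives (iii).

If (iii) holds, the limit exists and equals $P(\cdot\mid F_0)$ on $A$. It is positive on $M_A$, which gives (i). ■

### A.5. The Decision Algorithm

Pass to a uniform theory as in Section 5.1. Increase $k$ so that it also bounds the number of variables in each formula.

The sets $M_A$ are computable by the argument of Ramsey (1930). A configuration lies in $M_A$ exactly when it extends to $k$ further entities so that two conditions hold:

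- All findings on the enlarged set are true.
- Increasing tuples of new entities of equal length carry the same configuration over $A$.

Necessity follows from Ramsey's theorem. For sufficiency, copy this pattern to all increasing tuples of entities outside $A$.

A *certificate* consists of a set $B=\{1,\dots,b\}$ and a rule. The rule takes a set $S$ disjoint from $B$, with $|S|\le k$, and a pair $x,y\in M_{B\cup S}$. It returns components $g_{S\cup B'}$, as in 4a, for all $B'\subseteq B$. It must respect increasing bijections between sets $S$, so it is a finite table.

The certificate must pass the following finite test. Let $K=\{b+1,\dots,b+k\}$. For each $x,y\in M_{B\cup K}$, apply the rule to their restrictions to $B\cup S$ for all $S\subseteq K$. The resulting map must send $x$ to $y$. It must also preserve the truth value of every finding on $B\cup K$ in every configuration.

**LimitTest:** Run Steps 1 and 2 in parallel.

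1. Search for $A$, for $x,y\in M_A$, and for a finite $F$ with $w_F(x)\ne w_F(y)$. If these are found, answer *no*.
2. Search for a certificate. If one is found, answer *yes* and go to Step 3.
3. Search for a finite $B$ with the following property. For $S$ disjoint from $B$ with $1\le|S|\le k$, every assignment to the blocks in $\partial S$ whose restrictions lie in $M_{B\cup T}$ for all $T\subsetneq S$ extends to a member of $M_{B\cup S}$. Output the theory that chooses the block of $\varnothing$ uniformly from $M_B$, and each later block uniformly among these extensions. Append the original symbols as deterministic functions of the uniform ones.

***Proof of Theorem 7:*** By Theorem 6, we must decide whether $G$ is transitive on $M$. By Theorem 6(a) and compactness, Step 1 halts exactly when it is not.

*A certificate implies transitivity.* Given $x,y\in M$, apply the rule to every $S$ to obtain a map $g$ of the form 4a. Every finding and every nonconstant cell lies within some $B\cup S$ with $|S|=k$. The test therefore shows that $g\in G$ and $gx=y$.

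*Transitivity implies a certificate.* Let $X$ have the limiting law $\mu$, let $g$ be an independent Haar element of $G$, and put $Y=gX$. Then $(X,Y)$ has law $\mu\times\mu$, with support $M\times M$.

Each component $g_S$ takes finitely many values, so $Z=(X,g,Y)$ can be regarded as a world over a finite vocabulary. It is exchangeable, because renaming acts on $G$ by continuous automorphisms.

On every finite closed family, $X$ is uniform on an orbit and $g$ is uniform on a finite quotient of $G$. The restriction of $Y$ is a function of these two. Hence both $Z$ and $(X,Y)$ are uniform on their supports on every finite closed family. Each conditional entropy in Theorem 4 is then the logarithm of a number of extensions, a bounded positive integer. So Theorem 4 gives a $B$ for which both $Z^B$ and $(X,Y)^B$ have plate theories as their laws.

We define the rule by induction on $|S|$, so that the triple $(x,g,y)$ on $B\cup S$ always has positive probability under $Z$. Let $x,y\in M_{B\cup S}$, and suppose the blocks of $g$ in $\partial S$ have been chosen by the rule. Each factor of (1) for $Z^B_{\partial S}$ is positive by the induction hypothesis. So these blocks of the triple jointly have positive probability.

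The $S$-block of $(x,y)$ has positive probability given the lower blocks of $(x,y)$. Apply Lemma 10 to $(X,Y)^B$ and $Z^B$. It shows that this block has the same probability given the lower blocks of the whole triple. Some $S$-block of $g$ therefore completes the triple with positive probability. Choose the first one in a fixed list, reading $S$ in increasing order.

Positive probability means that the resulting map is the restriction of a member of $G$ and sends $x$ to $y$. So the rule passes the test.

*Step 3 is correct.* By the proof of Theorem 3, the law of $X^B$ is a plate theory for large $B$. Since $\mu$ has support $M$, the factorization (1) shows that such a $B$ has the required property. So the search halts.

For any $B$ with that property, choosing blocks in order of size never fails. It produces a world in $M$, because each finding lies within some $B\cup S$ with $|S|\le k$. Every member of $M_{B\cup A}$ can be produced in this way. By transitivity, the number of choices for a block does not depend on the earlier choices. The output is therefore uniform on every $M_{B\cup A}$, and so is the law of $X^B$. ■

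### A.6. Proof of Theorem 8

A probabilistic automaton has rational stochastic matrices $N_r$ indexed by letters $r$, an initial distribution $\alpha$, and a zero-one accepting vector $\beta$. It is undecidable whether some word has acceptance probability $\alpha N_{r_1}\cdots N_{r_n}\beta>1/2$ (Paz, 1971; Gimbert and Oualhadj, 2010).

Use a binary Boolean symbol for each letter, and unary Boolean symbols *Start*, *End* and *Reset*. A finite set $F$ of their instances, on distinct arguments, is a directed graph with labelled edges and marked vertices. Its vertex set $V(F)$ consists of the entities that occur in it.

A *weighting* consists of a finite set of states, with nonnegative rational weights $p(s)$ for states, $\omega_m(s)$ for marks, and $\omega_r(s,t)$ for letters. Its *partition function* is

$$Z(F)=\sum_{\sigma}\ \prod_{a\in V(F)}p(\sigma_a)\prod_{m(a)\in F}\omega_m(\sigma_a)\prod_{r(a,b)\in F}\omega_r(\sigma_a,\sigma_b),$$

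where $\sigma$ assigns states to vertices. Partition functions multiply over connected components. On connected graphs they are closed under products, by taking products of state sets. They are also closed under sums, by taking disjoint unions with zero edge weights between the parts.

We use five partition functions, together with the constant 1.

- $\mathsf A$ has the states of the automaton, $p=1$, and edge weights $N_r$. The weights of *Start*, *End* and *Reset* are $\alpha$, $\beta$ and $0$.
- $\mathsf B=\prod_a\gamma(i_a)\gamma(o_a)$, where $\gamma(j)=(4^{j-1}+4^{1-j})/2$. Here $i_a$ counts the incoming edges and *Start* mark at $a$, and $o_a$ counts the outgoing edges and *End* mark. To realize it, use states $(c,d)\in\{4,1/4\}^2$ with $p=1/(4cd)$. Each item counted by $i_a$ contributes $c$, and each item counted by $o_a$ contributes $d$.
- $\mathsf I$ is 1 if there is no *Start* mark, and 0 otherwise.
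- $\mathsf N$ is 1 if there is no *Reset* mark, and 0 otherwise.
- $\mathsf E=2^{-e}$, where $e$ is the number of *Reset* marks.

The last three and the constant 1 each use one state. Form weightings whose partition functions on connected graphs are

$$Z_0=1+\mathsf N+2\mathsf A\mathsf B+2\mathsf A\mathsf I,\qquad Z_1=\mathsf E+4\mathsf A.$$

Both are positive. In each weighting, exactly one state gives *Reset* positive weight.

Let $F$ be connected. If it has $e\ge1$ *Reset* marks, then $Z_1/Z_0=2^{-e}$. If it has none, then

$$Z_0-Z_1=1+2\mathsf A(\mathsf B+\mathsf I-2).$$

We have $\gamma(1)=1$, and $\gamma(j)>2$ for other integers $j\ge0$. So $\mathsf B+\mathsf I\ge2$ unless there is a *Start* mark and $i_a=o_a=1$ at every vertex. In that exceptional case, $F$ is a directed path marked *Start* at its beginning and *End* at its end. Then $\mathsf A$ is the acceptance probability of its word, and $Z_0-Z_1=1-2\mathsf A$.

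Now define a plate theory. Choose a fair bit $J$, and fix a sufficiently large integer $L$. Each entity receives state $s$ of weighting $J$ with probability $p(s)/L$. The remaining probability goes to a dummy state all of whose weights are zero. Each Boolean instance on distinct arguments is true with probability equal to its weight divided by $L$. The instances $r(a,a)$ are false. The scheme asserts that all Boolean instances on distinct arguments are true. Then

$$P(F\mid J=j)=L^{-|V(F)|-|F|}\,Z_j(F).$$

So the scheme is consistent, and the posterior odds on $J=1$ are $Z_1(F)/Z_0(F)$.

If no word has acceptance probability above $1/2$, these odds are at most $2^{-e}$, where $e$ counts the *Reset* findings in $F$. They tend to zero in every enumeration. Given $J=0$, the findings on a finite set $A$ determine the whole configuration on $A$. So an order-independent limit exists.

If some word has acceptance probability above $1/2$, adding disjoint copies of its path to any $F$ sends the odds to infinity. Adding *Reset* marks on new entities instead sends them to zero. By Lemma 2, no order-independent limit exists. ■

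## References

Aldous, D.J., 1981. "Representations for Partially Exchangeable Arrays of Random Variables." *Journal of Multivariate Analysis*, **11**.

Austin, T., 2008. "On Exchangeable Random Variables and the Statistics of Large Graphs and Hypergraphs." *Probability Surveys*, **5**.

Birkhoff, G., 1946. "Tres observaciones sobre el álgebra lineal." *Universidad Nacional de Tucumán, Revista A*, **5**.

Chan, T.H. and Yeung, R.W., 2002. "On a Relation between Information Inequalities and Group Theory." *IEEE Transactions on Information Theory*, **48**.

Dyer, M. and Richerby, D., 2013. "An Effective Dichotomy for the Counting Constraint Satisfaction Problem." *SIAM Journal on Computing*, **42**.

Gimbert, H. and Oualhadj, Y., 2010. "Probabilistic Automata on Finite Words: Decidable and Undecidable Problems." *ICALP*.

Grove, A.J., Halpern, J.Y., and Koller, D., 1996. "Asymptotic Conditional Probabilities: The Non-Unary Case." *Journal of Symbolic Logic*, **61**.

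Hoover, D.N., 1979. *Relations on Probability Spaces and Arrays of Random Variables*. Preprint, Institute for Advanced Study.

Jaeger, M., 1998. "Reasoning About Infinite Random Structures with Relational Bayesian Networks." *KR*.

Jaeger, M. and Schulte, O., 2018. "Inference, Learning, and Population Size: Projectivity for SRL Models." arXiv:1807.00564.

Jaynes, E.T., 2003. *Probability Theory: The Logic of Science*. Cambridge University Press.

Kallenberg, O., 2005. *Probabilistic Symmetries and Invariance Principles*. Springer.

Koponen, V., 2025. "Domain Size Asymptotics for Markov Logic Networks." arXiv:2509.04192.

Laskey, K.B., n.d. *First-Order Bayesian Logic*. Manuscript, George Mason University.

Lovász, L., 2006. "The Rank of Connection Matrices and the Dimension of Graph Algebras." *European Journal of Combinatorics*, **27**.

Malhotra, S. and Serafini, L., 2022. "On Projectivity in Markov Logic Networks." *ECML PKDD*.

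Nagpal, R., 2015. "FI-Modules and the Cohomology of Modular Representations of Symmetric Groups." arXiv:1505.04294.

Paz, A., 1971. *Introduction to Probabilistic Automata*. Academic Press.

Ramsey, F.P., 1930. "On a Problem of Formal Logic." *Proceedings of the London Mathematical Society*, **30**.

Singla, P. and Domingos, P., 2007. "Markov Logic in Infinite Domains." *UAI*. arXiv:1206.5292.

Tousinejad, Y. and Koponen, V., 2026. "Random Coloured Digraphs Defined by a Markov Logic Network." arXiv:2606.23715.

Weitkämper, F., 2022. "The Generalised Distribution Semantics and Projective Families of Distributions." arXiv:2211.06751.
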